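\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\def\real{\mathbb{R}}
\def\A{\mathcal{M}}
\def\PP{\mathcal{P}}
\def\U{\mathcal{U}}
\def\FF{\mathcal{F}}
\def\shift{\mathbb{S}}
\def\zhat{\widehat z}
\def\E{\mathbb{E}}
\def\est{\mathrm{est}}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newtheorem{THEO}{Theorem}
\newtheorem{DEFI}{Definition}
\newtheorem{FACT}{Fact}
\newtheorem{COROLLARY}{Corollary}

\begin{document}

\title{\LARGE\bf Sampling and Polynomial-Time Recovery\\ of Pulse Streams at the Additive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pulse stream is the convolution of an $S$-sparse spike stream with an unknown $F$-sparse pulse. It can have $SF$ nonzero entries among its $N$ samples. The sampling theorem of Hegde and Baraniuk states that $\bigo{(S+F)\log N}$ random measurements nevertheless preserve the distances between all such signals. It gives no efficient way to invert the measurements, and the known uniform polynomial-time guarantees need on the order of $SF$ of them, even when the pulses are disjoint. We strengthen the sampling theorem so that it includes an efficient inverse. First, we construct a matrix with $(S+F)\,\mathrm{polylog}\,N$ rows that stably embeds all pulse streams. Second, we give a polynomial-time algorithm that uses this one matrix to recover every disjoint pulse stream, in any fixed dimension, at a geometric rate and stably under arbitrary noise. Nothing is assumed about the amplitudes of the spikes or the spectrum of the pulse. Third, the same guarantee holds for streams with bounded overlap, provided that the isolated spikes carry a constant fraction of the spike energy. The number of measurements is optimal up to the polylogarithmic factor.
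\end{abstract}

\section{Introduction}

Compressive sensing (CS) makes two promises about a $K$-sparse vector in $\real^N$~\cite{CT,Don}. About $K\log N$ linear measurements determine the vector stably, and a polynomial-time algorithm computes it from them. For richer signal models the first promise is often much easier to keep than the second.

Pulse streams are an example. A neuronal recording or a blurred star field can be written as $z=x\ast h$, where $x$ has $S$ spikes and the unknown pulse $h$ has $F$ nonzero entries. Hegde and Baraniuk~\cite{HB} introduced this model to CS. Their main theorem is a stable embedding at the \emph{additive} rate $(S+F)\log N$, far below the \emph{multiplicative} rate $SF$ suggested by the sparsity of $z$. For disjoint pulses they proposed two decoders. One enumerates all supports, and the other is fast but has no recovery guarantee. Jung and Walk~\cite{JW} later noted that efficient recovery of sparse convolutions at the additive rate was unknown.

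In this paper we prove a sampling theorem that keeps both promises. For disjoint pulses in one dimension it uses $\bigo{(S+F)\log^{14}N}$ measurements. When $S$ and $F$ are both of order $\sqrt N$, for instance, the signals can be dense and sparsity-based methods give no compression, whereas $\sqrt N\,\mathrm{polylog}\,N$ measurements suffice here. The theorem also permits most of the pulses to overlap.

The difficulty is alignment. If we knew where many pulses begin, we could estimate $h$ by averaging them, and if we knew $h$, we could locate the pulses. To break this circle we append small groups of rows, called \emph{probes}, to a subgaussian matrix. A probe compares segments in a few randomly chosen windows without knowledge of $h$. We show that, for every signal, only a small fraction of the probes can be misleading. After discarding probes that contradict one another, we can chain the remaining comparisons to align many pulses. Their average improves the estimate of $h$. The same probes, applied to the new residual, then make finer comparisons, and the process repeats.

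Section~\ref{sec:back} recalls the known results that we compare with or use. Section~\ref{sec:model} defines the signal models. Section~\ref{sec:samp} states the sampling theorem and constructs the matrix, and Section~\ref{sec:rec} presents the recovery algorithm. Section~\ref{sec:conc} discusses limitations and related work. The proofs are in the appendices.

\section{Background on Sampling and Recovery}
\label{sec:back}

Signals are real functions on $\Omega=\mathbb{Z}_{N_0}^d$, where $N=N_0^d$ and $d$ is fixed. Convolution is circular, $\shift_\tau$ is the shift by $\tau$, and $[q]=\{0,\ldots,q-1\}$. An unmarked norm is Euclidean. An i.i.d.\ subgaussian matrix with $M$ rows is $M^{-1/2}$ times a matrix of independent copies of a fixed centered subgaussian variable of variance one. Constants depend only on $d$ and on the law of this variable. We put $\ell=\lceil\log_2N\rceil+2d$.

\subsection{Stable embeddings}

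A matrix $\Phi$ is a \emph{$\delta$-stable embedding} of a set if all $z_1,z_2$ in the set satisfy
\begin{equation}
(1-\delta)\|z_1-z_2\|^2\le\|\Phi z_1-\Phi z_2\|^2\le(1+\delta)\|z_1-z_2\|^2 .
\label{eq:rip}
\end{equation}
Theorem~1 of~\cite{HB} asserts (\ref{eq:rip}) for pulse streams whose factors have $L_S$ and $L_F$ admissible supports. The strongest general tool that we know in the literature for such statements is due to Zhang and Kileel~\cite{ZK1,ZK2}.

\begin{FACT}[{\cite[Theorem 2.7 and Example 2.9]{ZK2}}]
\label{fact:zk}
Let $V$ be the image of a polynomial map $\real^q\to\real^N$ of degree at most two, and let $0<\delta<1$ and $t>0$. If $G$ is i.i.d.\ subgaussian with at least $C\delta^{-2}(q\log(2q)+t)$ rows, then with probability at least $1-e^{-t}$ we have $|\|Gu\|^2-\|u\|^2|\le\delta\|u\|^2$ for all $u\in V$.
\end{FACT}

A union bound over supports then gives (\ref{eq:rip}) for pulse streams with\footnote{The bound in the arXiv version of~\cite{HB} is printed with the prefactor $\delta^{-1}$. Gaussian matrices need $\delta^{-2}$ already for a single vector, since $\chi^2_M/M$ fluctuates on the scale $M^{-1/2}$.}
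\begin{equation}
M=\bigo{\delta^{-2}\big((S+F)\log(S+F)+\log(L_SL_F)+t\big)} .
\label{eq:known}
\end{equation}

\subsection{Recovery methods}

A stable embedding can be inverted by projected gradient steps if one can project onto the model~\cite{Blu}. We know of no efficient projection onto pulse streams with an unknown pulse. One can instead ignore the common pulse shape. Standard CS then needs $\bigo{SF\log N}$ measurements, and model-based CS~\cite{BCDH} needs $\bigo{SF+S\log N}$ for contiguous pulses.

If all spikes lie on a known grid whose spacing is at least the pulse length, then $z$ can be reshaped into a row-sparse matrix of rank one. The nested measurements of Bahmani and Romberg~\cite{BR} (see also~\cite{FGJR}) recover such matrices efficiently at the additive rate. For spikes in arbitrary positions, however, the reshaped matrix can have rank of order $\min\{S,F\}$, and the rate is again multiplicative.

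\subsection{Two tools}

Besides the Markov, Chernoff, Hoeffding and Harris inequalities and the Tarski--Seidenberg theorem, we use the following.

\begin{FACT}[\cite{Ach}]
\label{fact:jl}
Let $\Psi$ have $L$ rows and independent, equiprobable entries $\pm L^{-1/2}$. For a fixed real vector $a$ and $0<\alpha\le1$, we have $|\|\Psi a\|^2-\|a\|^2|\le\alpha\|a\|^2$ except with probability $2e^{-cL\alpha^2}$.
\end{FACT}

By polarization, a fixed real $a$ and a fixed complex $b$ satisfy
\begin{equation}
|a^T(\Psi^T\Psi-I)b|\le2\alpha\|a\|\|b\|
\label{eq:jl}
\end{equation}
except with probability $8e^{-cL\alpha^2}$.

\begin{FACT}[\cite{War,GJ}]
\label{fact:warren}
A list of $q\ge v$ real polynomials of degree at most $b$ in $v$ variables realizes at most $(8ebq/v)^v$ sign vectors in $\{-,0,+\}^q$.
\end{FACT}

\section{Signal Models}
\label{sec:model}

\subsection{General model}

Let $\A_{S,F}$ be the set of all $x\ast h$ such that $x$ is $S$-sparse and $h$ is $F$-sparse, where $1\le S,F\le N$. The supports are unrestricted, so $\A_{S,F}$ contains every pulse stream model of~\cite{HB} with these sparsities.

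\subsection{Special case: Limited overlap}

Fix an integer $1\le\Delta\le N_0/2$ with $F\le\Delta^d$, and write $\Box=[\Delta]^d$. The \emph{box} of a spike at $\tau$ is $\tau+\Box$. A spike is \emph{isolated} if its box meets the box of no other spike.

\begin{DEFI}
\label{def:model}
For an integer $k\ge1$ and $0<\gamma\le1$, the model $\PP=\PP(S,F,\Delta,k,\gamma)$ consists of all $z=x\ast h$ such that
\begin{enumerate}
\item $x$ is $S$-sparse, and $h$ is $F$-sparse and supported in $\Box$;
\item every translate of $\Box$ contains at most $k$ spikes of $x$;
\item $\sum_{\tau\ \mathrm{isolated}}x(\tau)^2\ge\gamma\|x\|^2$.
\end{enumerate}
We write $\kappa=k/\gamma$.
\end{DEFI}

If $k=1$, every spike is isolated. Thus the case $k=\gamma=1$ contains the whole disjoint pulse stream model $\A(S,F,\Delta)$ of~\cite{HB}. Adjacent pulses may touch, the support of $h$ within $\Box$ is unknown, and $\Delta^d$ may be much larger than $F$.

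Each point of $\Omega$ lies in at most $k$ boxes. By Cauchy--Schwarz,
\begin{equation}
\|x\ast g\|\le\sqrt k\,\|x\|\|g\|\qquad\text{for every $g$ supported in $\Box$.}
\label{eq:young}
\end{equation}

\subsection{Blocks, windows, and intermediate estimates}

For $j\in[\lceil N_0/\Delta\rceil]^d$, define the \emph{block} and the \emph{window}
$$
I_j=\prod_{i=1}^d\big[j_i\Delta,\ \min\{(j_i+1)\Delta,N_0\}\big),\qquad
W_j=j\Delta+[2\Delta]^d \pmod{N_0}.
$$
The blocks partition $\Omega$. Let $j(\tau)$ index the block that contains $\tau$. Checking one coordinate at a time gives the following.
\begin{itemize}
\item The box $\tau+\Box$ lies in $W_{j(\tau)}$ and meets at most $3^d$ blocks.
\item Each point lies in at most $4^d$ windows.
\item For $x$ as in Definition~\ref{def:model}, a block meets at most $2^dk$ boxes and contains at most one isolated spike.
\end{itemize}
The \emph{segment} of a signal $u$ at $\tau$ is the vector $u_\tau\in\real^\Box$ given by $u_\tau(a)=u(\tau+a)$. If $\tau$ is an isolated spike of $z=x\ast h$, then $z_\tau=x(\tau)h$.

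Our estimates will lie in a slightly larger model. Let $\U$ be the set of sums of at most $3^dS$ terms $c\,1_{I_j}\shift_\tau g$. Here $c\in\real$, $j$ and $\tau$ vary from term to term, while $g$ is common to all terms, $F$-sparse, and supported in $\Box$. Let $\U_g\subset\U$ consist of the sums with a given $g$ and at most $2^dk$ terms per block. Splitting each pulse among the blocks shows that $x\ast g\in\U_g$ for $x$ as in Definition~\ref{def:model}. In particular $\PP\subset\U$. The set $\U$ is closed under scalar multiplication. It is a union of $e^{\bigo{(S+F)\ell}}$ images of quadratic maps in $\bigo{S+F}$ variables.

\section{A Sampling Theorem with an Efficient Inverse}
\label{sec:samp}

\subsection{Main result}

The sampling matrix has the form
$$
\Phi=\begin{bmatrix}G\\ \beta B\end{bmatrix},
$$
where $G$ is i.i.d.\ subgaussian, $B$ has columns of norm at most one, and $\beta>0$ is a gain. We split the measurements $y=\Phi z+n$ and the noise accordingly into $(y_1,y_2)$ and $(n_1,n_2)$. We assume throughout that the total number $M$ of rows is at most $N$, since otherwise one can record $z$ itself.

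\begin{THEO}
\label{thm:main}
Let $0<\delta<1$ and $t>0$. The random matrix $\Phi$ constructed in Section~\ref{sec:matrix} has
\begin{equation}
M=\bigo{\big(\delta^{-2}+\kappa^3\log^{2d+11}N\big)\big((S+F)\log N+t\big)}
\label{eq:M}
\end{equation}
rows. With probability at least $1-e^{-t}$, it has the following properties for every $\beta>0$.
\begin{enumerate}
\item The lower bound in (\ref{eq:rip}) holds for all $z_1,z_2\in\A_{S,F}$. If $\beta^2\le\delta/(4SF)$, so does the upper bound.
\item For every $z\in\PP$, every noise vector $n$ and every $T\ge0$, the output of $T$ iterations of Algorithm~\ref{alg} satisfies
\begin{equation}
\|z-\zhat\|\le2^{1-T}\|z\|+\Gamma\big(\|n_1\|+\|n_2\|/\beta\big),
\qquad \Gamma=\bigo{\kappa\log^{2d+4}N}.
\label{eq:main}
\end{equation}
Each iteration takes $N^{\bigo{k}}$ arithmetic operations.
\end{enumerate}
\end{THEO}

The proof is completed in Appendix~\ref{app:main}. Part~1 retains the conclusion of the sampling theorem of~\cite{HB} and follows quickly from Fact~\ref{fact:zk}. Part~2 is the new assertion. It is uniform: the signal and the noise may be chosen after $\Phi$ is drawn. The algorithm does not need to know the noise level.

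Suppose that $\kappa$ is bounded, as it is for disjoint pulses. For fixed $\delta$ and $t$, (\ref{eq:M}) is $(S+F)\,\mathrm{polylog}\,N$, whatever the value of $\Delta$. This is optimal up to the polylogarithmic factor. Indeed, if $S$ disjoint boxes fit in $\Omega$, then $\PP$ contains subspaces of dimensions $S$ and $F$, so injectivity alone forces $M\ge(S+F)/2$. When $\delta\le\log^{-d-6}N$, the bound (\ref{eq:M}) has the same order as (\ref{eq:known}) for unrestricted supports.

The gain governs a trade-off. At $\beta=1$ the columns of $\Phi$ have bounded norm and all noise is amplified only polylogarithmically, but we do not claim the upper bound in (\ref{eq:rip}). At $\beta^2=\delta/(4SF)$ the matrix is a $\delta$-stable embedding, and the error bound for $n_2$ is larger by the factor $2\sqrt{SF/\delta}$.

\subsection{The sampling matrix}
\label{sec:matrix}

Let $c_0\le1/10$ be a small constant, fixed in Appendix~\ref{app:step}, and let $C_0$ be a large constant, fixed in Appendix~\ref{app:matrix}. Set
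\begin{gather*}
H=(S+F)\ell+t,\qquad \theta=\frac{c_0}{\sqrt{\kappa\ell}},\qquad
\epsilon=\frac{\theta^2}{200\ell},\qquad \delta_0=\min\{\delta/2,\theta\},\\
m=\left\lceil \frac{C_0H}{\epsilon}\right\rceil,\qquad R=2\lceil C_0\ell\rceil+1,\qquad
L=\left\lceil \frac{C_0\ell^{2d+4}}{\epsilon\theta^2}\right\rceil .
\end{gather*}
The matrix $G$ has $\lceil C_0H/\delta_0^2\rceil$ rows and is independent of $B$.

Let $P$ be the power of two in $[2\Delta,4\Delta)$, let $p=P^d<2^dN$, and let $\FF$ be the unitary discrete Fourier transform on $[P]^d$. For a signal $u$, put $u^j(a)=u(j\Delta+a)$ for $a\in[2\Delta]^d$. We pad $u^j$ and $u_\tau$ with zeros to $[P]^d$. A \emph{dyadic box} is a product of dyadic subintervals of $[P]$. Each point lies in at most $\ell^d$ dyadic boxes, and each product of intervals is a disjoint union of at most $(2\ell)^d$ of them.

A \emph{scale} is a power of two $s$ with $1\le s\le S$. There are at most $\ell$ scales.

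\begin{DEFI}
A \emph{probe} of scale $s$ consists of a random set $Q$, which contains each block index independently with probability $1/s$, and of $R$ \emph{rounds} that are independent given $Q$. In each round, draw independent $U_\omega$, $\omega\in[P]^d$, uniformly from $\{1,\ldots,p\}$, and put $\lambda_\omega=\sqrt{p/U_\omega}$. Define the linear map
$$
(Au)(j,D,\omega)=\lambda_\omega\,\FF(1_Du^j)(\omega),\qquad j\in Q,\quad D\text{ dyadic},\quad\omega\in[P]^d .
$$
Draw an independent $\Psi$ with $L$ rows as in Fact~\ref{fact:jl}. The round measures the real and imaginary parts of $\Psi Au\in\mathbb{C}^L$.
\end{DEFI}

To form $B$, draw $m$ independent probes of each scale $s$ and divide their rows by
$$
Z_s=\big(C_0mR\ell^{d+2}/s\big)^{1/2}.
$$
If some column of $B$ has norm greater than one, draw all of $B$ again. The number of rows is at most $2LRm\ell=\bigo{\kappa^3\ell^{2d+11}H}$, which gives (\ref{eq:M}).

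The dyadic boxes let us cut out any segment after the measurements have been taken. Suppose that $j=j(\tau)\in Q$, put $o=\tau-j\Delta$, and fix a partition $\mathcal D_\tau$ of $o+\Box$ into at most $(2\ell)^d$ dyadic boxes. Define
$$
(E_\tau b)(\omega)=e^{2\pi i\,\omega\cdot o/P}\sum_{D\in\mathcal D_\tau}b(j,D,\omega).
$$
The shift rule for $\FF$ gives
\begin{equation}
E_\tau Au=\lambda\,\FF u_\tau ,
\label{eq:read}
\end{equation}
where the product is entrywise. The weights $\lambda$ are the same in all windows, so a round can compare segments from different windows.

\begin{DEFI}
Let $z,\zhat\in\U$ and $r=z-\zhat$. A probe of scale $s$ is \emph{faithful} to $(z,\zhat)$ if the following hold.
\begin{itemize}
\item[(F1)] For all $\tau,\tau'$ and every $w$ in the real span of $z_\tau$ and $z_{\tau'}$, more than $3R/4$ rounds satisfy $\|w\|/10\le\|\lambda\FF w\|_\infty\le10\|w\|$.
\item[(F2)] More than $3R/4$ rounds satisfy $\|E_\tau(\Psi^T\Psi-I)Ar\|_\infty\le\theta\|r\|/(2\ell\sqrt s)$ for all $\tau$ with $j(\tau)\in Q$.
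\end{itemize}
\end{DEFI}

The next theorem collects the properties of the matrix on which recovery depends.

\begin{THEO}
\label{thm:matrix}
Each draw of $B$ is accepted with probability at least $1/2$. With probability at least $1-e^{-t}$, the final matrices have the following properties.
\begin{itemize}
\item[(E1)] $|\|Gu\|^2-\|u\|^2|\le\delta_0\|u\|^2$ whenever $u$ is a sum of four elements of $\U$ or a difference of two elements of $\A_{S,F}$.
\item[(E2)] For every scale $s$ and all sets $X,Y$ of block indices with $|X|\ge s/8$ and $|Y|\ge\theta^2s$, at least $\theta^2m/64$ probes of scale $s$ have a set $Q$ that meets both $X$ and $Y$.
\item[(E3)] For every scale $s$ and all $z,\zhat\in\U$, at most $\epsilon m/2$ probes of scale $s$ are unfaithful to $(z,\zhat)$.
\end{itemize}
\end{THEO}

Appendix~\ref{app:matrix} contains the proof. Since (E3) holds for all $\zhat$, the algorithm can reuse the same probes in every iteration.

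\section{Recovery in Polynomial Time}
\label{sec:rec}

\subsection{Alignment by consistency checks}
\label{sec:graph}

Let $\zhat\in\U$ be the current estimate, and use $\rho=2\|y_1-G\zhat\|$ as a measure of its error. For each scale $s$ and each reference position $\tau_0\in\Omega$, we build a \emph{comparison graph}. Put
$$
\sigma=\rho/\sqrt s,\qquad \eta=\theta\sigma/\ell .
$$

\subsubsection{Vertices}
For each $\tau\in\Omega$, the set
$$
\mathcal C_\tau=\{c\in[-1,1]:\ \|c\zhat_\tau-\zhat_{\tau_0}\|\le4\sigma\}
$$
is empty or a closed interval. If it is nonempty, divide it into $\lceil12\ell/\theta\rceil$ equal parts, and make $(\tau,c)$ a vertex for each endpoint $c$ of a part. We say that this vertex lies in block $j(\tau)$. Its \emph{value} is the vector $cz_\tau$, which the algorithm does not know.

\subsubsection{Edges}
For each round of a probe of scale $s$, multiplying the corresponding entries of $y_2$ by $Z_s/\beta$ gives $b=\Psi Az+\nu$, where $\nu$ is the rescaled noise. For $j(\tau)\in Q$, compute
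\begin{equation}
\widetilde z_\tau=E_\tau\big(A\zhat+\Psi^T(b-\Psi A\zhat)\big).
\label{eq:ztilde}
\end{equation}
For any two distinct vertices $(\tau,c)$ and $(\tau',c')$ whose blocks are in $Q$, let $\est$ be the median of $\|c\widetilde z_\tau-c'\widetilde z_{\tau'}\|_\infty$ over the rounds. The probe joins the two vertices by a \emph{near} edge if $\est\le22\eta$ and by a \emph{far} edge if $\est>5000\ell\eta$. Each edge is labeled by its probe, and parallel edges are allowed.

\subsubsection{Cleaning}
A \emph{conflict} is a far edge together with a path of at most $2\ell$ near edges between its endpoints. As long as a conflict exists, choose one, and delete the probes that label it together with all of their edges. In the cleaned graph, the \emph{ball} of a vertex is the set of vertices that can be reached from it by at most $\ell$ near edges.

Algorithm~\ref{alg} averages over each large ball to obtain a candidate pulse. It fits a signal to each candidate and keeps the one with the smallest residual. Ties are broken arbitrarily.

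\begin{algorithm}[t]
\caption{Recovery by alignment and averaging}
\label{alg}
Inputs: $G$, the probes, $\beta$, measurements $(y_1,y_2)$, model parameters, iteration count $T$.\\
Start from $\zhat=0$, repeat the following steps $T$ times, and return $\zhat$.
\begin{enumerate}
\item Set $\rho=2\|y_1-G\zhat\|$. If $\rho=0$, return $\zhat$.
\item Set $v=\zhat+G^T(y_1-G\zhat)$ and start the list $\mathcal L=\{0,\zhat\}$.
\item For each scale $s$ and each $\tau_0$, build and clean the comparison graph. For each ball that has vertices in at least $q=\lceil s/8\rceil$ blocks:
\begin{enumerate}
\item choose a set $\mathcal A$ of $q$ of its vertices in distinct blocks;
\item compute $\bar v=q^{-1}\sum_{(\tau,c)\in\mathcal A}c\,v_\tau$;
\item obtain $g$ by keeping the $F$ entries of $\bar v$ of largest magnitude;
\item add to $\mathcal L$ a point of $\U_g$ closest to $v$.
\end{enumerate}
\item Replace $\zhat$ by a minimizer of $\|y_1-Gu\|$ over $u\in\mathcal L$.
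\end{enumerate}
\end{algorithm}

\subsection{Stability and convergence}

The list contains a much better estimate whenever the error is above the noise level.

\begin{THEO}
\label{thm:step}
Assume (E1)--(E3), and let $\Gamma=C\kappa\ell^{2d+4}$ for a sufficiently large constant $C$. Let $z\in\PP$ and $y=\Phi z+n$. Suppose that an iteration starts from $\zhat\in\U$ with $\rho>0$ and
\begin{equation}
\|z-\zhat\|\le\rho,\qquad \Gamma\big(\|n_1\|+\|n_2\|/\beta\big)\le\rho .
\label{eq:hyp}
\end{equation}
Then its list $\mathcal L$ contains a vector $z'$ with $\|z-z'\|\le\rho/10$.
\end{THEO}

The proof, in Appendix~\ref{app:step}, is deterministic. It does not require the factorization $z=x\ast h$ to be unique, nor the averaged segments to begin at actual spikes. It only needs most of their values to be close to one multiple of $h$. For this reason no incoherence assumption on the pulse arises.

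\subsection{Model mismatch}

In applications the pulses vary in shape and may lie on a background. A fixed perturbation of this kind is handled equally well at every gain.

\begin{COROLLARY}
\label{cor}
Fix $f\in\real^N$ and $z\in\PP$ before $\Phi$ is drawn. With probability at least $0.9-e^{-t}$, for every $\beta>0$ and $T\ge 0$, Algorithm~\ref{alg} applied to $y=\Phi f$ returns $\zhat$ with
$$
\|f-\zhat\|\le2^{1-T}\|z\|+(8\Gamma+1)\|f-z\| .
$$
\end{COROLLARY}

\subsection{Computational complexity}
\label{sec:time}

We count exact real arithmetic operations, square roots and comparisons. Since $M\le N$, the numbers $m$, $R$, $L$ and $1/\theta$ are at most $N$. Hence there are $N^{\bigo1}$ comparison graphs, each of size $N^{\bigo1}$. Breadth-first search finds conflicts and balls, and each cleaning stops after at most $m$ conflicts.

The projection onto $\U_g$ separates over the blocks, apart from the bound on the total number of terms. For each block and each $i\le2^dk$, enumerate the at most $N^i$ choices of $i$ shifts and solve a least-squares problem for each. This gives the best fit on that block with at most $i$ terms. Dynamic programming over the blocks, with the number of terms used as its state, then distributes the $3^dS$ terms optimally. An iteration therefore costs $N^{2^dk+\bigo1}$ operations.

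\section{Discussion and Conclusions}
\label{sec:conc}

We have shown that, up to logarithmic factors, the additive sampling rate is compatible with uniform, stable, polynomial-time recovery. This holds for all disjoint pulse streams and for a class in which any fixed fraction of the spike energy short of all of it may belong to overlapping pulses.

The result has limits. The embedding covers all of $\A_{S,F}$, but the decoder covers only $\PP$, and its running time is polynomial only for bounded $k$. We do not know how to decode streams with no isolated spikes at the additive rate. The matrix is designed, and we make no claim about efficient recovery from i.i.d.\ measurements alone. We also do not know whether the two-sided bound (\ref{eq:rip}) can be combined with polylogarithmic amplification of all measurement noise. Finally, the constants and the powers of $\log N$ have not been optimized. The improvement is asymptotic, and we report no experiments.

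The closest earlier results are the sampling theorems of~\cite{HB,JW,ZK1,ZK2}, which provide no efficient decoder with a guarantee, and the nested measurements of~\cite{BR,FGJR}, which apply to pulses on a grid. The guarantees for blind deconvolution in~\cite{ARR,LLJB,Chi} place at least one factor in a random subspace or dictionary. Saligrama and Zhao~\cite{SZ} treat autoregressive filters. In our setting both factors are deterministic and only their convolution is measured.

Several ingredients are borrowed. The weights $\lambda$ are a form of the precision sampling of Andoni, Krauthgamer and Onak~\cite{AKO}. Estimating coordinates from signed sums, and ranges from dyadic pieces, is standard in data streams~\cite{CCF,CM}. Fourier samples are used to find shifts in~\cite{OEYS}, and medians of sketches are made uniform over polynomial images in~\cite{ZK2}. Our own uniformity argument follows Vapnik and Chervonenkis~\cite{VC} and Goldberg and Jerrum~\cite{GJ}. Conflicts are a short version of the erroneous cycles of correlation clustering~\cite{DEFI}, and the ball-growing argument goes back to Awerbuch~\cite{Awe}. The final projection step is that of~\cite{BCDH,Blu}. The contribution here is the alignment scheme built from these ingredients, and the proof that it contracts the error for every signal in the model.

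\appendices

\section{}
\label{app:matrix}

This appendix proves Theorem~\ref{thm:matrix}. Until the last step we consider a single draw of $B$, without conditioning on acceptance. The assumption $M\le N$ implies that $m$, $R$, $1/\epsilon$ and the total number of rounds are at most $N$. Consequently the constants $C$ and the implied constants below do not depend on $C_0$, which we take sufficiently large.

We will use the bound $\E\lambda_\omega^2=\sum_{i=1}^p1/i\le\ell$. Together with Parseval's identity it gives
\begin{equation}
\E\big[\|Au\|^2\mid Q\big]\le\ell^{d+1}\sum_{j\in Q}\|u^j\|^2,
\qquad
\E\sum_{j\in Q}\|u^j\|^2\le\frac{4^d}{s}\|u\|^2 .
\label{eq:energy}
\end{equation}

\emph{Step 1: Property (E1).}
The vectors in (E1) lie in $e^{\bigo{(S+F)\ell}}$ images of quadratic maps in $\bigo{S+F}$ variables. By Fact~\ref{fact:zk} and a union bound, (E1) fails with probability at most $e^{-t}/2$.

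\emph{Step 2: Property (E2).}
Fix $s$. It suffices to treat $|X|=\lceil s/8\rceil$ and $|Y|=\lceil\theta^2s\rceil$, both of which are at most $s$. The set $Q$ meets $X$ with probability at least $1-e^{-|X|/s}\ge|X|/(2s)$, and likewise for $Y$. Both events are increasing in $Q$. By Harris's inequality, they occur together with probability at least $\theta^2/32$. By Chernoff's inequality, fewer than $\theta^2m/64$ probes meet both sets with probability at most $e^{-\theta^2m/256}$. There are at most $N^{2S}$ pairs $(X,Y)$, so (E2) fails at scale $s$ with probability at most $e^{-2H}$.

\emph{Step 3: Faithfulness to one pair.}
Fix $s$, $z$ and $\zhat$. We show that a probe is unfaithful with probability at most $\epsilon/8$.

Let $w$ be a fixed unit vector and put $\pi_\omega=|\FF w(\omega)|^2$, so that $\sum_\omega\pi_\omega=1$. In one round,
$$
\Pr\{\lambda_\omega^2\pi_\omega>25\}\le\frac{\pi_\omega}{25},\qquad
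\Pr\Big\{\lambda_\omega^2\pi_\omega\ge\frac1{25}\Big\}\ge\min\Big\{1,\ 25\pi_\omega-\frac1p\Big\}.
$$
Sum the first bound over $\omega$, and use independence with the second. It follows that $1/5\le\|\lambda\FF w\|_\infty\le5$ except with probability $1/25+e^{-24}<1/8$. By Hoeffding's inequality, this holds in more than $3R/4$ rounds except with probability $e^{-R/32}$.

The function $w\mapsto\|\lambda\FF w\|_\infty$ is $\sqrt p$-Lipschitz. The unit sphere in the span of $z_\tau$ and $z_{\tau'}$ has a $1/(10\sqrt p)$-net with at most $C\sqrt p$ points. The bounds $1/5$ and $5$ at a net point imply the bounds $1/10$ and $10$, in the same rounds, at all unit vectors that it covers. Hence (F1) fails with probability at most $CN^2\sqrt p\,e^{-R/32}\le\epsilon/32$.

For (F2), Markov's inequality and (\ref{eq:energy}) give $\sum_{j\in Q}\|r^j\|^2\le C\|r\|^2/(\epsilon s)$ except with probability $\epsilon/32$. Condition on such a set $Q$. In each round, except with probability $1/16$,
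$$
\|Ar\|^2\le C\ell^{d+1}\|r\|^2/(\epsilon s).
$$
Each row of $E_\tau$ is a unimodular multiple of a real vector of norm at most $(2\ell)^{d/2}$, and there are at most $Np$ such rows in total. Apply (\ref{eq:jl}) to each with $\alpha=C\sqrt{\ell/L}\le1$. Except with a further probability $1/16$, all $\tau$ with $j(\tau)\in Q$ satisfy
$$
\|E_\tau(\Psi^T\Psi-I)Ar\|_\infty\le\frac{C\ell^{d+1}\|r\|}{\sqrt{L\epsilon s}}\le\frac{\theta\|r\|}{2\ell\sqrt s}.
$$
The rounds are independent given $Q$. Thus (F2) fails with probability at most $\epsilon/32+e^{-R/32}\le\epsilon/16$, which proves the claim.

\emph{Step 4: Counting patterns of failure.}
Fix any $2m$ probes of scale $s$. Each pair $(z,\zhat)\in\U^2$ determines the subset of those probes that are unfaithful to it. We claim that at most $\Pi=e^{\bigo{(S+F)\ell}}$ subsets arise.

Fix the blocks, shifts and pulse supports in the representations of $z$ and $\zhat$. There are $e^{\bigo{(S+F)\ell}}$ choices. The entries of $z$ and $r$ are now quadratic polynomials in a vector $\vartheta$ of $\bigo{S+F}$ real parameters. After squaring, condition (F2) for one probe is determined by the signs of at most $RNp$ quartic polynomials in $\vartheta$.

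By homogeneity, it suffices to check (F1) for $w=z_\tau-cz_{\tau'}$, over all ordered pairs $(\tau,\tau')$ and all $c\in\real$. For one pair and one $c$, the condition is determined by the signs of the $2Rp$ polynomials
$$
\lambda_\omega^2|\FF w(\omega)|^2-100^{\pm1}\|w\|^2 .
$$
These have degree at most two in $c$, with coefficients that are quartic in $\vartheta$. The set of sign vectors that they take as $c$ ranges over $\real$ is determined by the relative order of their real roots and by the sign of each polynomial on the intervals cut out by its own roots. (An identically zero polynomial is recorded as such.) This information is determined by the same information for each pair of polynomials. For a pair there are finitely many possibilities, each defined by a first-order formula in the six coefficients. By the Tarski--Seidenberg theorem, the signs of a fixed finite list of polynomials in those coefficients decide which one occurs.

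It follows that faithfulness of all $2m$ probes is determined by the signs of $\bigo{mN^2R^2p^2}=e^{\bigo{\ell}}$ polynomials in $\vartheta$ of bounded degree. Fact~\ref{fact:warren} proves the claim.

\emph{Step 5: Property (E3).}
Fix $s$ and draw a second, independent sample of $m$ probes. Suppose that some pair $(z,\zhat)$ has $a\ge\epsilon m/2$ unfaithful probes in the first sample. By Step~3 and Markov's inequality, with probability at least $1/2$ that pair has $b\le\epsilon m/4$ unfaithful probes in the second sample. In that case
\begin{equation}
a+b\ge\epsilon m/2,\qquad a-b\ge(a+b)/3 .
\label{eq:ghost}
\end{equation}
Now exchange the $i$th probes of the two samples with probability $1/2$, independently for each $i$. This does not change their joint law. Given the $2m$ probes and one of the subsets from Step~4, the number $a+b$ is fixed, and $a-b$ is a sum of at most $a+b$ independent random signs. By Hoeffding's inequality, (\ref{eq:ghost}) has probability at most $e^{-\epsilon m/36}$. Therefore (E3) fails at scale $s$ with probability at most $2\Pi e^{-\epsilon m/36}\le e^{-2H}$.

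\emph{Step 6: Acceptance.}
With probability at least $1/2$, the following statements hold simultaneously.
\begin{itemize}
\item At every scale, each block index belongs to at most $2m/s$ of the sets $Q$. This follows from Chernoff's inequality, since $m/s\ge C_0\ell$.
\item In every round, $p^{-1}\sum_\omega\lambda_\omega^2=\sum_\omega1/U_\omega\le C\ell$. This follows from Chernoff's inequality, since the terms are independent, lie in $[0,1]$, and have total mean at most $\ell$.
\item In every round, $\|\Psi Ae_a\|^2\le2\|Ae_a\|^2$ for each coordinate vector $e_a$. This follows from Fact~\ref{fact:jl} applied to the real and imaginary parts.
\end{itemize}
Each union bound here involves at most $N^2$ events. Also,
$$
\|Ae_a\|^2\le|\{j\in Q:a\in W_j\}|\cdot\ell^d\cdot p^{-1}\sum_\omega\lambda_\omega^2 .
$$
Thus scale $s$ contributes at most $CmR\ell^{d+1}/(sZ_s^2)\le1/\ell$ to each squared column norm of $B$, and the draw is accepted.

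Conditioning on acceptance at most doubles the probability of any event. Since $H\ge2\ell+t$, the total failure probability is at most $e^{-t}/2+4\ell e^{-2H}\le e^{-t}$. \hfill$\blacksquare$

\section{}
\label{app:step}

This appendix proves Theorem~\ref{thm:step}. If $z=0$, take $z'=0$. Otherwise write $z=x\ast h$ as in Definition~\ref{def:model}, and put $r=z-\zhat$. We take the constant in $\Gamma$ large enough that $\Gamma\ge\max\{20,1/\theta\}$.

\emph{Step 1: The scale and the reference position.}
Let $a_1\ge a_2\ge\cdots$ be the magnitudes of the isolated spikes. Grouping the indices into the intervals $[s,2s)$ gives $\gamma\|x\|^2\le\sum_ssa_s^2$, where $s$ runs over the scales not exceeding the number of isolated spikes. Fix a scale with
\begin{equation}
sa_s^2\ge\gamma\|x\|^2/\ell .
\label{eq:level}
\end{equation}
The $s$ largest isolated spikes have disjoint boxes, and $\|r\|^2\le\rho^2=s\sigma^2$. Hence at least $3s/4$ of them satisfy $\|r_\tau\|\le2\sigma$. Let $J$ be the set of these spikes. Choose $\tau_0\in J$ of smallest magnitude, and put
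$$
h^*=z_{\tau_0}=x(\tau_0)h .
$$
We analyze the comparison graph for this $s$ and $\tau_0$.

For $\tau\in J$, the number $c_\tau=x(\tau_0)/x(\tau)$ lies in $[-1,1]$ and satisfies $c_\tau z_\tau=h^*$. Therefore $\|c_\tau\zhat_\tau-\zhat_{\tau_0}\|\le4\sigma$, that is, $c_\tau\in\mathcal C_\tau$. The length of this interval satisfies $|\mathcal C_\tau|\le2$ and $|\mathcal C_\tau|\|\zhat_\tau\|\le8\sigma$, so $|\mathcal C_\tau|\|z_\tau\|\le12\sigma$. It follows that some vertex $(\tau,c)$ has value within $\theta\sigma/\ell=\eta$ of $h^*$. Select one such vertex for each $\tau\in J$ and call it \emph{true}. The true vertices lie in distinct blocks.

Call a vertex \emph{wrong} if its value is more than $10^5\ell\eta=10^5\theta\sigma$ from $h^*$. By the definition of $\mathcal C_\tau$, every vertex satisfies
\begin{equation}
\|cz_\tau-h^*\|\le\|r_\tau\|+4\sigma+\|r_{\tau_0}\|\le\|r_\tau\|+6\sigma .
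\label{eq:crude}
\end{equation}

\emph{Step 2: Most probes are reliable.}
Call a probe of scale $s$ \emph{noisy} if one of its rounds has $\|\nu\|>\eta/(2(2\ell)^d)$. The sum of $\|\nu\|^2$ over all rounds of this scale is at most $Z_s^2\|n_2\|^2/\beta^2\le Z_s^2\rho^2/\Gamma^2$. The number of noisy probes is therefore at most
$$
\frac{4(2\ell)^{2d}Z_s^2\rho^2}{\Gamma^2\eta^2}
=\frac{4^{d+1}C_0mR\,\ell^{3d+4}}{\Gamma^2\theta^2}\le\frac{\epsilon m}2 .
$$
The last inequality holds once $\Gamma^2$ is a sufficiently large multiple of $\kappa^2\ell^{3d+8}$, which our choice of $\Gamma$ ensures. Call a probe \emph{good} if it is faithful to $(z,\zhat)$ and not noisy, and \emph{bad} otherwise. By (E3), at most $\epsilon m$ probes are bad.

Equations (\ref{eq:read}) and (\ref{eq:ztilde}) give
$$
\widetilde z_\tau-\lambda\FF z_\tau=E_\tau(\Psi^T\Psi-I)Ar+E_\tau\Psi^T\nu .
$$
The columns of $\Psi$ have unit norm, so $\|E_\tau\Psi^T\nu\|_\infty\le(2\ell)^d\|\nu\|$. For a good probe, the right side therefore has supremum norm at most $\eta$ in each round that satisfies (F2). Let $w$ be the difference of the values of two vertices compared by this probe. More than half of the rounds satisfy both (F2) and the inequalities in (F1) for $w$. Since $|c|,|c'|\le1$, the median satisfies
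$$
\|w\|/10-2\eta\le\est\le10\|w\|+2\eta .
$$
For pairs of vertices compared by a good probe, we conclude the following.
\begin{itemize}
\item[(i)] Two true vertices receive a near edge.
\item[(ii)] A true vertex and a wrong vertex receive a far edge.
\item[(iii)] A near edge has $\|w\|\le240\eta$, and a far edge has $\|w\|>480\ell\eta$.
\end{itemize}

\emph{Step 3: Cleaning removes few probes.}
By (iii) and the triangle inequality, every conflict involves a bad probe. Each deletion thus removes at least one bad probe and at most $2\ell$ good ones. The number of probes that are bad or deleted is at most
$$
(2\ell+1)\epsilon m\le3\theta^2m/200<\theta^2m/64 .
$$
Comparing with (E2), we obtain:
\begin{itemize}
\item[($\star$)] If $|X|\ge s/8$ and $|Y|\ge\theta^2s$, then some good, surviving probe has a set $Q$ that meets both $X$ and $Y$.
\end{itemize}

\emph{Step 4: Some ball contains at least $s/8$ true vertices.}
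Consider the graph formed by the true vertices and the surviving near edges between them. By ($\star$), (i) and $\theta^2\le1/8$, any two disjoint sets of at least $s/8$ vertices each are joined by an edge.

Choose a vertex of this graph, and let $V_i$ be the set of vertices within distance $i$ of it. Take the least $i$ with $|V_{i+1}|\le2|V_i|$. Then $2^i\le|V_i|\le s$, so $i\le\ell$. Declare $V_i$ a cluster, remove $V_{i+1}$, and repeat in the remaining graph until it is empty. No edge joins two different clusters. The clusters contain at least half of the true vertices, hence at least $3s/8$.

Suppose that every cluster has fewer than $s/8$ vertices. Collect clusters until their union first has at least $s/8$ vertices. This union has fewer than $s/4$ vertices, so the other clusters contain more than $s/8$. No edge joins these two sets, which is a contradiction. Hence some cluster has at least $s/8$ vertices. It is contained in the ball $\mathcal B$ of its center in the cleaned comparison graph. In particular, the algorithm processes $\mathcal B$. Let $\mathcal A$, $\bar v$, $g$ and $z'\in\U_g$ be the set, the average, the pulse and the candidate that it computes from $\mathcal B$.

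\emph{Step 5: The ball contains few wrong vertices.}
Let $X$ and $Y$ be the sets of blocks that contain a true vertex of $\mathcal B$ and a wrong vertex of $\mathcal B$, respectively. If $|Y|\ge\theta^2s$, then ($\star$) and (ii) give a surviving far edge between two vertices of $\mathcal B$. These vertices are also joined by at most $2\ell$ near edges through the center, so a conflict remains. This is impossible. Therefore $|Y|<\theta^2s$, and $\mathcal A$ has fewer than $\theta^2s$ wrong vertices.

In the rest of the proof, $C_1,\ldots,C_4$ depend only on $d$. Put $\bar z=q^{-1}\sum_{\mathcal A}cz_\tau$. The vertices of $\mathcal A$ lie in distinct blocks, so each point lies in at most $4^d$ of their boxes. Hence $\sum_{\mathcal A}\|r_\tau\|^2\le4^d\rho^2$. Apply (\ref{eq:crude}) and Cauchy--Schwarz to the wrong vertices to obtain
\begin{equation}
\|\bar z-h^*\|\le10^5\theta\sigma+\frac8s\Big(6\sigma\theta^2s+\theta\sqrt s\cdot2^d\rho\Big)\le C_1\theta\sigma .
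\label{eq:avg}
\end{equation}

\emph{Step 6: The pulse estimate.}
We have $v-z=(G^TG-I)r+G^Tn_1$ and $\|n_1\|\le\theta\rho$. For nonzero $r,u\in\U-\U$, the vectors $r/\|r\|\pm u/\|u\|$ are sums of four elements of $\U$. Polarizing (E1) therefore gives
\begin{equation}
|\langle v-z,u\rangle|\le\theta\|r\|\|u\|+\|n_1\|\|Gu\|\le3\theta\rho\|u\|
\qquad\text{for all }u\in\U-\U .
\label{eq:proxy}
\end{equation}
Let $w\in\real^\Box$ be $F$-sparse. The signal $u=q^{-1}\sum_{\mathcal A}c\,\shift_\tau w$ belongs to $\U$, because $q\le S$. It satisfies $\|u\|^2\le4^d\|w\|^2/q$ and $\langle\bar v-\bar z,w\rangle=\langle v-z,u\rangle$. By (\ref{eq:avg}) and (\ref{eq:proxy}),
\begin{equation}
|\langle\bar v-h^*,w\rangle|\le C_2\theta\sigma\|w\| .
\label{eq:weak}
\end{equation}
Since $h^*$ is $F$-sparse, $\|\bar v-g\|\le\|\bar v-h^*\|$. Expanding the squares gives $\|g-h^*\|^2\le2\langle\bar v-h^*,g-h^*\rangle$. Split $g-h^*$ into two $F$-sparse vectors with disjoint supports and apply (\ref{eq:weak}) to each. This yields
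$$
\|g-h^*\|\le C_3\theta\sigma .
$$

\emph{Step 7: The signal estimate.}
The signal $z^\circ=x\ast g/x(\tau_0)$ belongs to $\U_g$, and $z=x\ast h^*/x(\tau_0)$. Using $|x(\tau_0)|\ge a_s$, (\ref{eq:young}) and (\ref{eq:level}), we get
$$
\|z-z^\circ\|\le\frac{\sqrt k\,\|x\|}{a_s}\,C_3\theta\sigma\le C_3\sqrt{\kappa\ell s}\,\theta\sigma=C_3c_0\rho .
$$
Expanding $\|v-z'\|^2\le\|v-z^\circ\|^2$ around $z$ and applying (\ref{eq:proxy}) gives
$$
\|z-z'\|^2-\|z-z^\circ\|^2\le6\theta\rho\big(\|z-z'\|+\|z-z^\circ\|\big).
$$
Hence $\|z-z'\|\le\|z-z^\circ\|+6\theta\rho\le C_4c_0\rho$, where $C_4=C_3+6$. We fix $c_0=1/(10C_4)$, which depends only on $d$. Then $\|z-z'\|\le\rho/10$. \hfill$\blacksquare$

\section{}
\label{app:main}

This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor}. The number of rows was computed in Section~\ref{sec:matrix} and the running time in Section~\ref{sec:time}. By Theorem~\ref{thm:matrix}, we may assume (E1)--(E3).

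\emph{Embedding.}
Let $u$ be a difference of two elements of $\A_{S,F}$. Then $\|\Phi u\|^2=\|Gu\|^2+\beta^2\|Bu\|^2$, and (E1) gives the lower bound in (\ref{eq:rip}). The vector $u$ is $2SF$-sparse and the columns of $B$ have norm at most one, so $\|Bu\|^2\le\|u\|_1^2\le2SF\|u\|^2$. Since $\delta_0\le\delta/2$, the upper bound follows when $\beta^2\le\delta/(4SF)$.

\emph{Recovery.}
Put $\mu=\Gamma(\|n_1\|+\|n_2\|/\beta)$, so that $\|n_1\|\le\mu/20$. Let $\zhat^{(i)}\in\U$ be the estimate after $i$ iterations, and let $\rho_i=2\|y_1-G\zhat^{(i)}\|$. If the algorithm stops early, extend both sequences as constants. The sequence $\rho_i$ is nonincreasing, because the current estimate is always on the list. By (E1) and $\delta_0\le1/10$,
\begin{equation}
\|z-\zhat^{(i)}\|\le1.1\big(\rho_i/2+\|n_1\|\big).
\label{eq:res}
\end{equation}
If $\rho_i>\mu$, then (\ref{eq:res}) shows that (\ref{eq:hyp}) holds. Theorem~\ref{thm:step} and (E1) then give
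$$
\rho_{i+1}\le2\big(1.05\rho_i/10+\|n_1\|\big)\le\rho_i/2 .
$$
Thus $\rho_T\le\max\{2^{-T}\rho_0,\mu\}$, where $\rho_0\le2.1\|z\|+2\|n_1\|$. Substituting into (\ref{eq:res}) gives
$$
\|z-\zhat^{(T)}\|\le2^{1-T}\|z\|+0.55\mu+2.2\|n_1\|\le2^{1-T}\|z\|+\mu ,
$$
which is (\ref{eq:main}).

\emph{Model mismatch.}
Put $u=f-z$, so that $n_1=Gu$ and $n_2=\beta Bu$. Since $\E\Psi^T\Psi=I$, (\ref{eq:energy}) and the definition of $Z_s$ give $\E\|Bu\|^2\le4^d\|u\|^2/C_0\le\|u\|^2$ before conditioning on acceptance. After conditioning, $\E(\|Gu\|^2+\|Bu\|^2)\le3\|u\|^2$. By Markov's inequality, with probability at least $0.9$,
$$
\|Gu\|+\|Bu\|\le\sqrt{60}\,\|u\|\le8\|u\| .
$$
Corollary~\ref{cor} now follows from (\ref{eq:main}) and the triangle inequality. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{CT} E. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.
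\bibitem{Don} D. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, 2006.
\bibitem{HB} C. Hegde and R. G. Baraniuk, ``Sampling and recovery of pulse streams,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011; arXiv:1004.3273.
\bibitem{JW} P. Jung and P. Walk, ``Sparse model uncertainties in compressed sensing with application to convolutions and sporadic communication,'' arXiv:1404.0218.
\bibitem{ZK1} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116.
\bibitem{ZK2} Y. Zhang and J. Kileel, ``Norming sets for tensor and polynomial sketching,'' arXiv:2506.05174.
\bibitem{Blu} T. Blumensath, ``Sampling and reconstructing signals from a union of linear subspaces,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.
\bibitem{BCDH} R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010.
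\bibitem{BR} S. Bahmani and J. Romberg, ``Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements,'' arXiv:1506.08159.
\bibitem{FGJR} S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, ``Jointly low-rank and bisparse recovery: Questions and partial answers,'' arXiv:1902.04731.
\bibitem{Ach} D. Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. System Sci.}, vol.~66, 2003.
\bibitem{War} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{GJ} P. Goldberg and M. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
\bibitem{ARR} A. Ahmed, B. Recht, and J. Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014.
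\bibitem{LLJB} K. Lee, Y. Li, M. Junge, and Y. Bresler, ``Blind recovery of sparse signals from subsampled convolution,'' arXiv:1511.06149.
\bibitem{Chi} Y. Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' arXiv:1506.02751.
\bibitem{SZ} V. Saligrama and M. Zhao, ``Compressed blind de-convolution,'' arXiv:0910.0239.
\bibitem{AKO} A. Andoni, R. Krauthgamer, and K. Onak, ``Streaming algorithms via precision sampling,'' in \emph{Proc. FOCS}, 2011.
\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton, ``Finding frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.
\bibitem{CM} G. Cormode and S. Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' \emph{J. Algorithms}, vol.~55, 2005.
\bibitem{OEYS} H. Ohlsson, Y. C. Eldar, A. Y. Yang, and S. S. Sastry, ``Compressive shift retrieval,'' arXiv:1303.4996.
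\bibitem{VC} V. Vapnik and A. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, 1971.
\bibitem{DEFI} E. Demaine, D. Emanuel, A. Fiat, and N. Immorlica, ``Correlation clustering in general weighted graphs,'' \emph{Theoret. Comput. Sci.}, vol.~361, 2006.
\bibitem{Awe} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol.~32, 1985.
\end{thebibliography}

\end{document}
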